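\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\field}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\DisCoord}{DisCoord}

\begin{document}

\title[Three Subspaces and Linear Coded Caching]
{Short Proofs Regarding the Discoordination of Three Subspaces
and Linear Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedman and Tootooni showed that three subspaces of a finite-dimensional
vector space split into a coordinated part and $m$ copies of three lines in a
plane, and that $m$ is their discoordination. In the first part of this article
we give a short proof of their theorem, including all of its formulas for $m$.
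The decomposition comes from a single question: does every vector lie in the
sum of those subspaces that do not contain it?

In the second part we give a short proof of their application: every linear
coded caching scheme with three documents, three users, and memory-rate pair
$(M,R)$ satisfies $6M+5R\ge 11$. This proof consists of three dimension counts,
with no classification of caches and no computer search. Both proofs work over
any field.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Any two subspaces of a finite-dimensional vector space become coordinate
subspaces in a suitable basis. Three distinct lines in a plane do not. Friedman
and Tootooni \cite{FT} measure this kind of failure by an integer, the
\emph{discoordination}. Their main theorem describes it for any three
subspaces, and their main application is a lower bound in coded caching.

In this article we prove both results from scratch. The results are known, and
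our contribution is the proofs. The reader needs only basis extension and the
dimension formula.

\subsection{The Main Result in Linear Algebra}

The main theorem of \cite{FT} is Theorem~\ref{th_main} below. Its proof there
(Sections~4--6) uses quasi-increasing sequences, a greedy construction of
minimizers, and a lifting lemma for a quotient space.

Here is our argument in rough terms. Suppose that a vector lies outside the sum
of those subspaces that do not contain it. Then its span splits off as a direct
summand, and we use induction. If there is no such vector, then any two of the
three subspaces are complementary, and we are looking at copies of three lines
in a plane.

\subsection{Historical Context of the Three Subspace Theorem}

The decomposition in Theorem~\ref{th_main} is classical. Dedekind
\cite{dedekind} determined the lattice generated by three subspaces, and the
classification of triples is found in Brenner \cite{brenner}. Direct proofs
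appear in \cite{ringel}, in \cite[Theorem~4.4]{EW}, and in
\cite[Lemma~2]{YJ}. For example, \cite{EW} constructs nine summands and then
checks that they are independent.

The closest argument that we know is the treatment of the quiver $D_4$ by
Etingof et al.\ \cite{etingof}. It removes one-dimensional summands in
successive stages, with a separate construction for each kind, until the
subspaces are pairwise complementary. We follow that plan and use its standard
last step. Our simplification is to replace all the stages by one test, so that
the eight kinds of one-dimensional summands need not be told apart. To bound the
discoordination from below we use a counting argument from
\cite[Section~5]{FT}, which we give in full.

\subsection{The Application to Coded Caching}

In the problem of Maddah-Ali and Niesen \cite{MN}, a server holds $N$ documents
of size $F$, and each of $K$ users fills a cache of size $MF$. Each user then
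requests a document, and one broadcast of size $RF$ must satisfy all the
requests. For linear schemes with $N=K=3$, the bound of \cite{FT} is
$6M+5R\ge 11$. The argument there (Sections~9 and 11--13) combines the three
subspace theorem, a normal form for caches, and a rank argument of Tian
\cite[Section~5.4]{tian}.

Earlier, Cao and Xu \cite{CX} had determined the exact tradeoff for such
schemes. Their bound $5M+4R\ge 9$, added to Tian's bound $M+R\ge 2$, also gives
$6M+5R\ge 11$. Their proof of it combines twenty-one entropy inequalities
involving two auxiliary variables, found by a computer-aided linear program. We
do not reprove this stronger bound.

Our proof of $6M+5R\ge 11$ has three steps. The first is Tian's rank argument,
written without coordinates; it holds for arbitrary caches, at the price of an
error term when the caches overlap. The second refines Tian's bound
$6M+3R\ge 8$ by terms that grow with the overlap. The third shows that this gain
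pays for the error.

\subsection{Organization of this Article}

Section~\ref{se_notation} fixes notation and Section~\ref{se_results} states the
two theorems. Their proofs are in Sections~\ref{se_three}
and~\ref{se_caching}, which are independent of each other.
Section~\ref{se_conclusion} contains two closing remarks.

\section{Notation and Conventions Regarding Linear Algebra}
\label{se_notation}

Here we collect the two elementary facts that we need. We follow the terminology
of \cite{FT}. Throughout, $\field$ is an arbitrary field, and an
\emph{$\field$-universe} is a finite-dimensional $\field$-vector space, $\cU$.
We write $[n]=\{1,\ldots,n\}$, we write $e_1,e_2,\ldots$ for standard basis
vectors, and $[A]_S$ denotes the image of $A$ in $\cU/S$. An empty sum of
subspaces is $0$. For subspaces $A,B,C$ we set
\[
S_1=A+B+C,\quad
S_2=(A\cap B)+(A\cap C)+(B\cap C),\quad
S_3=A\cap B\cap C,
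\]
writing $S_2(A,B,C)$ when the subspaces need to be named.

\subsection{Decompositions}\label{su_decomp}

Subspaces $\cU_1,\ldots,\cU_r$ are a \emph{decomposition} of $\cU$ if $\cU$ is
their direct sum; for $r=2$ we also call them \emph{complementary}. A subspace
$A$ \emph{factors through} the decomposition if $A=\sum_i(A\cap\cU_i)$. Sums and
intersections of such subspaces are formed componentwise. Hence \emph{the
dimension of any expression in $+$, $\cap$, and such subspaces can be computed
in each summand separately and then added up}.

\subsection{The Dimension Formula}

The \emph{dimension formula} is $\dim A+\dim B=\dim(A+B)+\dim(A\cap B)$.
Applying it a second time, to $A\cap B$ and $C$, gives
\begin{multline}\label{eq_three}
\dim A+\dim B+\dim C\\
=\dim(A+B)+\dim\bigl((A\cap B)+C\bigr)+\dim(A\cap B\cap C).
\end{multline}

\section{Discoordination, Linear Schemes, and the Main Results}
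\label{se_results}

This section recalls the definitions of \cite{FT} and states the two theorems.

\subsection{The Theorem Regarding Three Subspaces}

\begin{definition}
A linearly independent set $X\subset\cU$ \emph{coordinates} a subspace $A$ if
$X\cap A$ is a basis of $A$. Subspaces $A_1,\ldots,A_s$ are \emph{coordinated}
if one such $X$ coordinates all of them. Their \emph{discoordination} is
\[
\DisCoord(A_1,\ldots,A_s)=\min_X\sum_{i=1}^s\bigl(\dim A_i-|X\cap A_i|\bigr),
\]
where $X$ ranges over the linearly independent subsets of $\cU$.
\end{definition}

\begin{theorem}[{\cite[Subsection~3.4]{FT}}]\label{th_main}
Any three subspaces $A,B,C$ of an $\field$-universe $\cU$ factor through a
decomposition $\cU_1,\cU_2$ of $\cU$ with the following properties:
\begin{enumerate}
\item[(a)] $A\cap\cU_1$, $B\cap\cU_1$, $C\cap\cU_1$ are coordinated in $\cU_1$;
\item[(b)] for some $m\ge 0$, an isomorphism
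$\mu\colon\cU_2\to\field^2\otimes\field^m$ carries $A\cap\cU_2$, $B\cap\cU_2$,
$C\cap\cU_2$, in this order, to
\[
\Span(e_1)\otimes\field^m,\quad
\Span(e_2)\otimes\field^m,\quad
\Span(e_1+e_2)\otimes\field^m .
\]
\end{enumerate}
Moreover, the following numbers coincide:
\begin{enumerate}
\item $m$;
\item $\DisCoord(A,B,C)$;
\item the least value of $\dim C-|X\cap C|$ among linearly independent sets $X$
that coordinate $A$ and $B$ (such sets exist);
\item $\dim\bigl(([A]_{S_2}+[B]_{S_2})\cap[C]_{S_2}\bigr)$;
\item $\dim\bigl([(A+B)\cap C]_{S_2}\bigr)$;
\item the numbers obtained from (2)--(5) by permuting $A,B,C$.
\end{enumerate}
\end{theorem}

\subsection{The Theorem Regarding Coded Caching}

\begin{definition}
An \emph{$\field$-linear scheme} with $N=K=3$ and document size $F\ge 1$
consists of the following subspaces of an $\field$-universe $\cU$:
\emph{documents} $W_1,W_2,W_3$, each of dimension $F$, whose sum is direct;
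\emph{caches} $Z_1,Z_2,Z_3$; and a \emph{broadcast} $X_d$ for each \emph{demand}
$d=d_1d_2d_3\in[3]^3$. These must satisfy
\[
W_{d_k}\subset Z_k+X_d\qquad\text{for every demand $d$ and user $k\in[3]$.}
\]
The scheme \emph{achieves} $(M,R)$ if $\dim Z_k\le MF$ and $\dim X_d\le RF$ for
all $k$ and $d$.
\end{definition}

\begin{theorem}[{\cite[Section~13]{FT}}]\label{th_caching}
If an $\field$-linear scheme with $N=K=3$ achieves $(M,R)$, then
$6M+5R\ge 11$.
\end{theorem}

\section{Proof of the Theorem Regarding Three Subspaces}
\label{se_three}

We first split off lines for as long as we can, and then read off
Theorem~\ref{th_main} one summand at a time.

\subsection{The Splitting Lemma}

\begin{lemma}[The Splitting Lemma]\label{le_split}
Any three subspaces $A,B,C$ of an $\field$-universe $\cU$ factor through a
decomposition $L_1,\ldots,L_r,\cU_2$ of $\cU$, where $r\ge 0$, each $L_i$ is
one-dimensional, and any two of $A\cap\cU_2$, $B\cap\cU_2$, $C\cap\cU_2$ are
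complementary in $\cU_2$.
\end{lemma}

\begin{proof}
We use induction on $\dim\cU$. For $x\in\cU$, let $V(x)$ be the sum of those of
$A,B,C$ that do not contain $x$.

Suppose that $x\notin V(x)$ for some $x$. Choose a hyperplane $H$ containing
$V(x)$ but not $x$. Each of $A,B,C$ either contains $x$ or lies in $H$, and so
factors through the decomposition $\Span(x),H$. Now apply the inductive
hypothesis to $A\cap H$, $B\cap H$, $C\cap H$ in $H$.

Suppose instead that $x\in V(x)$ for all $x$ (as happens when $\cU=0$). If
$x\in A\cap B$, then $x\in V(x)\subset C$; so $x$ lies in all three subspaces,
and $x\in V(x)=0$. If $x\in C$, then $x\in V(x)\subset A+B$. Thus
$C\subset A+B$, and so $x\in V(x)\subset A+B$ for every $x\in\cU$. Hence $A$ and
$B$ are complementary. By symmetry so are the other two pairs, and we take $r=0$
and $\cU_2=\cU$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_main}}

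\begin{proof}
Apply Lemma~\ref{le_split}, write $L_i=\Span(x_i)$, and let
$\cU_1=L_1+\cdots+L_r$. Then (a) holds, with coordinating set
$\{x_1,\ldots,x_r\}$.

Let $A',B',C'$ be the intersections of $A,B,C$ with $\cU_2$. The projections of
$\cU_2=A'\oplus B'$ onto $A'$ and onto $B'$ restrict to isomorphisms on $C'$,
since $C'$ is complementary to both kernels. So $C'$ has a basis
$\{a_j+b_j\}_{j\in[m]}$, where $\{a_j\}$ is a basis of $A'$ and $\{b_j\}$ is a
basis of $B'$. Setting $\mu(a_j)=e_1\otimes e_j$ and $\mu(b_j)=e_2\otimes e_j$
proves (b).

Denote the numbers in (2)--(5) by $m_2,\ldots,m_5$. The basis of $\cU$ formed by
all the $x_i,a_j,b_j$ coordinates $A$ and $B$. It also contains a basis of
$C\cap\cU_1$, which has codimension $m$ in $C$. Hence $m_2\le m_3\le m$.

Conversely, a vector lying in exactly $k$ of $A,B,C$ lies in $S_1,\ldots,S_k$.
So every linearly independent set $X$ satisfies
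\[
|X\cap A|+|X\cap B|+|X\cap C|
\le\sum_{k=1}^3|X\cap S_k|\le\sum_{k=1}^3\dim S_k,
\]
and therefore
\[
m_2\ge(\dim A+\dim B+\dim C)-(\dim S_1+\dim S_2+\dim S_3).
\]
We compute the right side in each summand (Subsection~\ref{su_decomp}). A line
$L_i$ lying in exactly $k$ of $A,B,C$ contributes $k-k=0$, and $\cU_2$
contributes $3m-2m=m$. Hence $m_2=m_3=m$.

In the same way we compute
\begin{align*}
m_4&=\dim\bigl((A+B+S_2)\cap(C+S_2)\bigr)-\dim S_2,\\
m_5&=\dim\bigl(((A+B)\cap C)+S_2\bigr)-\dim S_2.
\end{align*}
In a line lying in at least two of $A,B,C$, the space $S_2$ is the whole line.
In any other line, $S_2$ and $(A+B)\cap C$ are both zero. So the lines
contribute nothing. In $\cU_2$ the space $S_2$ is zero and $(A'+B')\cap C'=C'$.
Hence $m_4=m_5=m$.

Finally, (6) follows because the discoordination is symmetric in $A,B,C$.
\end{proof}

\section{Coded Caching with $N=K=3$: Proof of the Lower Bound}
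\label{se_caching}

After a standard reduction, we attach four numbers to a linear scheme and prove
three inequalities among them. Together these give Theorem~\ref{th_caching}.

\subsection{Symmetrization and Notation}

Fix a linear scheme that achieves $(M,R)$. Applying a linear projection of $\cU$
onto $W_1+W_2+W_3$ gives another such scheme, so we may assume that
$\cU=W_1\oplus W_2\oplus W_3$.

Next we symmetrize, as in \cite{tian} and \cite[Section~8]{FT}. View demands as
maps $[3]\to[3]$. For permutations $\kappa,\nu$ of $[3]$, the spaces
\[
W'_n=W_{\nu(n)},\qquad Z'_k=Z_{\kappa(k)},\qquad
X'_d=X_{\nu\circ d\circ\kappa^{-1}}
\]
form a relabelled scheme. The direct sum of all $36$ relabelled schemes has
document size $36F$ and still achieves $(M,R)$. Relabelling this sum only
permutes its summands. We replace our scheme by this sum, and again write $F$
for the document size. Then every relabelling of users and documents is induced
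by an automorphism of $\cU$.

Let $\pi_n\colon\cU\to W_n$ be the projection along the other two documents. For
$n\in[3]$, and for a demand $d$ with distinct entries, set
\[
E_n=S_2(\pi_nZ_1,\pi_nZ_2,\pi_nZ_3)\subset W_n,
\qquad
T_d=\bigcap_{k=1}^3(Z_k+W_{d_k}).
\]
Informally, $E_n$ is spanned by the parts of document $n$ that occur in at least
two caches. By symmetry, the numbers
\begin{gather*}
z=\dim(Z_k\cap W_n),\qquad \eta=\dim E_n,\qquad \tau=\dim T_d,\\
\sigma=\dim\bigl((Z_j+W_n)\cap(Z_k+W_n)\bigr)-F\qquad(j\ne k)
\end{gather*}
do not depend on the indices. We have $\sigma\ge 0$, since the last intersection
contains $W_n$.

\subsection{Tian's Method without Coordinates}

\begin{lemma}\label{le_tian}
In the symmetrized scheme, $2RF\ge 3F-3z-\tau$.
\end{lemma}

\begin{proof}
Let $Y_k=X_{123}\cap(Z_k+W_k)$. Each $w\in W_k$ can be written as $u+x$ with
$u\in Z_k$ and $x\in X_{123}$, and then $x=w-u\in Y_k$. So
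$W_k\subset Z_k+Y_k$, whence
\[
\dim Y_k\ge\dim(Z_k+W_k)-\dim Z_k=F-z.
\]
The spaces $Y_1,Y_2,Y_3$ lie in $X_{123}$, and their intersection lies in
$T_{123}$. Applying \eqref{eq_three} to them gives $3(F-z)\le 2RF+\tau$.
\end{proof}

\subsection{A Refinement of $6M+3R\ge 8$}

\begin{lemma}\label{le_gain}
In the symmetrized scheme, $(6M+3R)F\ge 8F+3z+\eta+3\sigma$.
\end{lemma}

\begin{proof}
For each $k$, we take a demand in which user $k$ requests $W_3$, and pool what
the other two users know:
\[
P_1=X_{312}+Z_2+Z_3,\quad
P_2=X_{132}+Z_1+Z_3,\quad
P_3=X_{123}+Z_1+Z_2.
\]
Then $P_k\supset W_1+W_2$ and $P_k+Z_k=\cU$. Since $Z_1\subset P_2$ and
$Z_3\subset P_1\cap P_2$, we have
\[
P_1+P_2=(P_1\cap P_2)+P_3=\cU.
\]
Also, $P_k$ contains $\pi_3Z_j$ for both $j\ne k$, and hence contains $E_3$. So
$P_1\cap P_2\cap P_3\supset W_1+W_2+E_3$, and \eqref{eq_three} gives
\begin{equation}\label{eq_P}
\dim P_1+\dim P_2+\dim P_3\ge 3F+3F+(2F+\eta).
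\end{equation}

For an upper bound, let $Q=(Z_1+W_1)\cap Z_2$. We have
\[
Q\cap W_1=Z_2\cap W_1,\qquad Q+W_1=(Z_1+W_1)\cap(Z_2+W_1),
\]
so $\dim Q=z+\sigma$ by the dimension formula. As $Q$ lies in both $X_{123}+Z_1$
and $Z_2$, their sum satisfies $\dim P_3\le(R+2M)F-z-\sigma$. By symmetry the
same bound holds for $P_1$ and $P_2$. Now substitute into \eqref{eq_P}.
\end{proof}

\subsection{Bounding the Error Term}

\begin{lemma}\label{le_error}
In the symmetrized scheme, $\tau\le\eta+\frac54\sigma$.
\end{lemma}

\begin{proof}
Let $E=E_1\oplus E_2\oplus E_3$, which has dimension $3\eta$, and set
\[
D_k=E\cap(Z_k+W_1),\qquad I_n=(Z_2+W_n)\cap(Z_3+W_n).
\]
Thus $W_n$ is a subspace of codimension $\sigma$ in $I_n$.

For each $n$, we have $\pi_nT_d\subset\pi_nZ_k$ for the two users $k$ with
$d_k\ne n$. So $\pi_nT_d\subset E_n$, and hence $T_d\subset E$. It follows that
$T_{123}$ and $T_{132}$ both lie in $D_1$. Their intersection lies in
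$I_2\cap I_3$, which has dimension at most $2(F+\sigma)-2F=2\sigma$ because
$I_2+I_3\supset W_2+W_3$. The dimension formula therefore gives
\[
2\tau\le\dim D_1+2\sigma.
\]

Next, $D_2$ and $D_3$ lie in $E$. Their intersection is $E\cap I_1$, in which
$E\cap W_1=E_1$ has codimension at most $\sigma$. By symmetry and the dimension
formula,
\[
2\dim D_1=\dim D_2+\dim D_3\le 3\eta+(\eta+\sigma).
\]
The last two displays give $4\tau\le 4\eta+5\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_caching}}

\begin{proof}
Add the inequalities of Lemmas~\ref{le_tian} and~\ref{le_gain}, and then use
Lemma~\ref{le_error}:
\[
(6M+5R)F\ \ge\ 11F+\eta+3\sigma-\tau\ \ge\ 11F+\tfrac74\sigma\ \ge\ 11F.
\qedhere
\]
\end{proof}

\section{Concluding Remarks}
\label{se_conclusion}

The argument in \cite{FT} first treats \emph{separated} schemes, in which
$\pi_nZ_1,\pi_nZ_2,\pi_nZ_3$ are independent for each $n$, and then treats
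general schemes with a different choice of bases. For separated schemes $E=0$,
so $\tau=0$, and Lemmas~\ref{le_tian} and~\ref{le_gain} already give the bound.
In our proof the general case costs only Lemma~\ref{le_error}.

Our proof of Theorem~\ref{th_caching} uses only the six demands with distinct
entries. It does rely on linearity, since it takes intersections of subspaces,
and we make no claim about non-linear schemes.

\end{document}
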